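\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pol}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{\bf Sharp limits of estimation and validation in short panels with a generalized factor structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear panel regressions with a fixed number of periods, in which a $d$-dimensional loading and the common factors enter through an unknown smooth function. Under a conditional mean independence restriction, the slope can be estimated at rate $N^{-1/2}$. We determine what can be learned when this restriction is in doubt. We assume bounded regressors, errors independent of regressors and loadings, and an overlap condition on the loadings. For Gaussian errors and H\"older smoothness $s>1$, the minimax rate for the slope is $(\log\log N/\log N)^{1+s(q-d)_+/d}$. Here $q$ is the rank $r\ge1$ of the variance of the regressor path if the errors are white noise, and $q=\lceil r/2\rceil$ if their covariance is unknown. For even $r$, the second rate also holds for an unknown error law with a bounded exponential moment. For analytic functions and $q>d$, the rate is $\exp\{-\Theta((\log N)^{1-d/q})\}$, still slower than any power of $N$. With Gaussian white noise, and controls that leave variation in the regressors, these rates are also the detection boundary of the restriction against Lipschitz violations.
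\end{abstract}

\section{Introduction}

The effect of regressors $x$ on an outcome $y$ is often measured with the panel regression
\begin{equation}\label{model}
y_{it}=x_{it}'\beta+m_0(\lambda_i,f_t)+u_{it},\qquad 1\le i\le N,\quad 1\le t\le T.
\end{equation}
The slope $\beta\in\R^{d_x}$ is the parameter of interest, $\lambda_i\in\R^d$ is an unobserved loading that may be correlated with the regressors, $f_t$ is an unobserved factor, and $u_{it}$ is an idiosyncratic error. Additive and multiplicative choices of $m_0$ give the two-way and the interactive fixed effects models. The factor structure is called generalized when $m_0$ is only known to be smooth.

For multiplicative $m_0$, root-$N$ estimation with fixed $T$ is possible under rank conditions (Ahn, Lee and Schmidt, 2013). Freyberger (2018) extends fixed-$T$ identification to unknown transformations of a multiplicative index. For unknown $m_0$, Freeman and Weidner (2023) derive convergence rates, and Freeman and Kristensen (2026b) study identification. Beyhum and Mugnier (2025), Freeman and Kristensen (2026a) and Chen and Freeman (2026) give conditions for root-$NT$ inference. All these results for unknown $m_0$ require $T\to\infty$.

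Rodriguez-Poo, Soberon and Sperlich (2025), henceforth RSS, cover fixed $T$ by another route. They suppose that observed controls $w_{it}\in\R^{d_w}$ satisfy
\begin{equation}\label{cmi}
E[m_0(\lambda_i,f_t)\mid x_{it},w_{it}]=g(w_{it}).
\end{equation}
The model is then partially linear, and profile least squares is root-$N$ consistent. They also propose a kernel test of (\ref{cmi}), and caution that its power comes from departures that are nonlinear in $x$ or interact with $w$. Indeed, a departure $x_{it}'b$ leaves their residuals unchanged and moves their estimate by $b$. This raises two questions. Can any test detect such a departure in a short panel? And how much of the root-$N$ rate survives without (\ref{cmi})?

We answer both for fixed $T$, bounded regressors, and errors independent of regressors and loadings. We also assume overlap: conditioning on the covariates changes the law of $\lambda_i$ by at most a constant factor. Let $r\ge1$ be the smallest rank of the variance of $(x_{i1}'b,\ldots,x_{iT}'b)$ over $b\ne0$. The findings are as follows.

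i) With Gaussian white noise and H\"older smoothness $s>1$, the minimax rate for $\beta$ is $(\log\log N/\log N)^{1+s(r-d)_+/d}$. This holds for every bounded design, discrete or continuous.

ii) If the Gaussian errors have unknown covariance, $r$ is replaced by $\lceil r/2\rceil$. For even $r$, replacing normality by an exponential moment bound costs nothing further.

iii) Analyticity does not restore a polynomial rate. With Gaussian white noise and $r>d$, the logarithm of the minimax error is of exact order $-(\log N)^{1-d/r}$.

iv) Restriction (\ref{cmi}) can be tested against all Lipschitz violations, linear ones included. With Gaussian white noise and controls that leave variation in the regressors, the detection boundary is the rate in i) or iii).

To our knowledge, no minimax rate was available for this model with fixed $T$. The closest statistical results concern deconvolution, where logarithmic rates go back to Carroll and Hall (1988). Wu and Yang (2020) obtain the rate $\log\log N/\log N$ for a compactly supported mixing law on the line. Genovese et al.\ (2012) prove a logarithmic lower bound for recovering a manifold under Gaussian noise. Neither describes how a slope depends on smoothness and codimension.

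Several of our tools are borrowed. The lower bound uses moment matching, as in Cai and Low (2011), and a multiparameter version of Lissajous cubature (Bos, De Marchi and Vianello, 2017). The upper bound integrates the square of a polynomial that is small on the latent support, as Lindsay (1989) does for finite mixtures. We find this polynomial by counting dimensions, in the spirit of Bombieri and Pila (1989). The main new step is a count of the correct order for a smooth, non-algebraic surface carrying an arbitrary measure (Lemmas \ref{approx} and \ref{count}).

Section 2 defines the model and the estimator and gives the rates. Section 3 treats testing and confidence sets. Section 4 constructs the least favorable models, and Section 5 concludes. Appendix A contains the proofs.

\section{Estimation procedure and optimal rates}

\subsection{Modeling and estimator}

Throughout, $T$ is fixed and all probabilities are conditional on $f_1,\ldots,f_T$. Put $m_t(\lambda)=m_0(\lambda,f_t)$ and stack the periods, so that
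\[
y_i=X_i\beta+m(\lambda_i)+u_i\in\R^T.
\]
Let $W_i$ collect the controls of unit $i$, and let $|\cdot|$ denote the Euclidean norm.

\begin{assumption}\label{a1}
The vectors $(X_i,W_i,\lambda_i,u_i)$ are i.i.d. The entries of $X_i$ and $W_i$ lie in $[-1,1]$, $\lambda_i\in[0,1]^d$ with $d\ge1$, and $|\beta|\le1$.
\end{assumption}
We call the law $F$ of $(X_i,W_i)$ the design, and define its rank by
\[
r=\min_{|b|=1}\mathrm{rank}\,\Var(X_ib).
\]
For a single regressor, $r=1$ if it varies only over individuals, and $r=T$ if its path has a nonsingular variance. A staggered treatment with $G$ distinct adoption paths has $r=G-1$. A regressor that varies only over time gives $r=0$. Its effect can be absorbed by $m$, so we exclude this case.

\begin{assumption}\label{a2}
For a given $\Gamma>1$ and all Borel sets $A$, almost surely,
\[
\Gamma^{-1}P(\lambda_i\in A)\le P(\lambda_i\in A\mid X_i,W_i)\le\Gamma P(\lambda_i\in A).
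\]
\end{assumption}
Bounds of this type are used in sensitivity analysis (Tan, 2006). The marginal law of $\lambda_i$ is unrestricted. The excluded value $\Gamma=1$ would give a random effects model.

\begin{assumption}\label{a3}
For a given $L>0$, one of the following holds.
\begin{itemize}
\item[(H)] Each $m_t$ has H\"older norm of order $s$ at most $L$, where $s>1$ is given.
\item[(A)] Each $m_t$ extends to a holomorphic function bounded by $L$ on a given bounded neighborhood of $[0,1]^d$ in $\mathbb C^d$.
\end{itemize}
\end{assumption}
Smoothness in $f$ plays no role. If the $f_t$ are distinct, any such $m$ extends by interpolation to an $m_0$ that is polynomial in $f$.

\begin{assumption}\label{a4}
The error $u_i$ is independent of $(X_i,W_i,\lambda_i)$. Its law is an unknown member of one of the following classes, each with an associated number $q$:
\begin{itemize}
\item[(a)] $\mathcal N(0,\sigma^2I_T)$ with $\sigma^2\le2$, and $q=r$;
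\item[(b)] $\mathcal N(0,\Sigma)$ with $\Sigma\preceq2I_T$, and $q=\lceil r/2\rceil$;
\item[(c)] all laws with $Eu_i=0$ and $\max_tEe^{|u_{it}|}\le6$, and $q=r/2$.
\end{itemize}
\end{assumption}
The three classes are nested. Fix one smoothness class and one error class. Let $\cP$ be the set of all models that satisfy Assumptions \ref{a1}--\ref{a4}, and let $\cP(F)$ be the subset with design $F$. Restriction (\ref{cmi}) is not imposed.

We use a minimum distance estimator. Divide $[-1,1]^{Td_x}$ into $J^{Td_x}$ equal cubes $S$, where $J=\lfloor N^{1/(8Td_x)}\rfloor$. For each cube and each multi-index $\alpha\in\mathbb N_0^T$, put
\begin{equation}
\widehat M_{S,\alpha}=\frac1N\sum_{i=1}^N1\{X_i\in S\}\frac{y_i^\alpha}{(2T)^{|\alpha|_1}\alpha!},\qquad M_{S,\alpha}(P)=E_P\widehat M_{S,\alpha}.
\end{equation}
These arrays lie in the separable space $\ell^2$. Fix a sequence in $\cP$ whose arrays are dense in $M(\cP)$, and let $\widehat P$ be its first member such that
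\[
\|\widehat M-M(\widehat P)\|_{\ell^2}<\inf_{P\in\cP}\|\widehat M-M(P)\|_{\ell^2}+N^{-1}.
\]
The estimator $\widehat\beta$ is the slope of $\widehat P$. It does not require knowledge of $F$ or $r$. Its purpose is to show what is attainable, and we do not claim that it is easy to compute.

\subsection{Upper and lower bounds}

Let $k_N=\log N/\log\log N$. For $C>0$ define
\begin{equation}\label{rate}
\rho_N(q;C)=\begin{cases}
C\,k_N^{-1}&\text{if }q\le d,\\[2pt]
C\,k_N^{-1-s(q-d)/d}&\text{if }q>d\text{ and (H) holds},\\[2pt]
\exp\{-(\log N)^{1-d/q}/C\}&\text{if }q>d\text{ and (A) holds}.
\end{cases}
\end{equation}
Constants $c,C>0$ may depend on $F$, the dimensions and the quantities given in the assumptions, but not on $N$.

\begin{theorem}\label{upper}
Under Assumptions \ref{a1}--\ref{a4}, for every design $F$ with $r\ge1$ there is a $C$ such that, for all large $N$,
\[
\sup_{P\in\cP(F)}P\{|\widehat\beta-\beta|>\rho_N(q;C)\}\le CN^{-1/2}.
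\]
\end{theorem}

\begin{theorem}\label{lower}
Under Assumptions \ref{a1}--\ref{a4}, for every design $F$ with $r\ge1$ there are $c>0$ and, for all large $N$, models $P_0,P_1\in\cP(F)$ with the following properties.
\begin{itemize}
\item[(i)] Their slopes are $0$ and $\beta_1$, with $|\beta_1|\ge2\rho_N(\lceil q\rceil;c)$. The total variation distance between the two laws of $(y_i,X_i,W_i)_{i\le N}$ tends to zero. Hence, with the infimum taken over all estimators,
\[
\liminf_{N\to\infty}\ \inf_{\check\beta}\sup_{P\in\cP(F)}P\{|\check\beta-\beta|\ge\rho_N(\lceil q\rceil;c)\}\ge\tfrac12 .
\]
\item[(ii)] In class (a), both models have $u_i\sim\mathcal N(0,I_T)$. Under $P_0$, $\lambda_i$ is independent of $(X_i,W_i)$ and $Em(\lambda_i)=0$. Under $P_1$, $E[m(\lambda_i)\mid X_i,W_i]=-X_i\beta_1$.
\end{itemize}
\end{theorem}

The two theorems match up to the constant in (\ref{rate}), except in class (c) when $r$ is odd and exceeds $2d$. The rate is the same for every $\Gamma>1$, so an arbitrarily small fixed allowance for dependence already destroys root-$N$ estimation. As an example, take $d=1$, $s=2$ and $r=T$ even. The rate is $k_N^{-(2T-1)}$ in class (a), and $k_N^{-(T-1)}$ in classes (b) and (c).

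The exponent can be read informally as follows. The data reveal moments of the heterogeneity up to order $k\asymp k_N$, and there are about $k^q$ of these in $q$ dimensions. A $d$-dimensional surface that oscillates at frequency $n$ can adjust about $(kn)^d$ of them. To adjust all of them it needs $n\asymp k^{(q-d)/d}$, which limits its amplitude to $n^{-s}$. Under overlap, it can then hide a shift of $1/k$ times this amplitude.

\section{Validation and inference}

\subsection{A specification test and its detection boundary}

Let $v_t(x,w)=E[m_t(\lambda_i)\mid x_{it}=x,w_{it}=w]$. We measure the violation of (\ref{cmi}) by
\[
\Delta^2=\sum_{t=1}^TE\big[\Var\{v_t(x_{it},w_{it})\mid w_{it}\}\big].
\]
Within $\cP(F)$, consider the hypotheses
\begin{align*}
H_0&:\ v_t(x,w)=g_t(w)\text{ for all }t,\text{ where each }g_t\text{ is $L$-Lipschitz},\\
H_1(\rho)&:\ \text{each }v_t\text{ is $L$-Lipschitz, and }\Delta\ge\rho.
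\end{align*}
Divide $[-1,1]^{d_x+d_w}$ into equal cubes, with $J_1=\lfloor N^{1/(2d_x+2d_w)}\rfloor$ intervals per coordinate. For period $t$, let $A_t$ be the $N\times N$ matrix that averages over units whose $(x_{it},w_{it})$ lie in the same cube. Let $B_t$ do the same using $w_{it}$ alone. With $\widehat e_t=(y_{it}-x_{it}'\widehat\beta)_{i\le N}$, our statistic is
\begin{equation}
\widehat\Delta^2=\frac1N\sum_{t=1}^T|(A_t-B_t)\widehat e_t|^2.
\end{equation}
The essential difference from the statistic of RSS is that $\widehat\beta$ remains consistent under the alternative.

\begin{theorem}\label{test}
Let Assumptions \ref{a1}--\ref{a4} hold, with a design of rank $r\ge1$.
\begin{itemize}
\item[(i)] For $C$ large enough, the test that rejects when $\widehat\Delta>\rho_N(q;C)/2$ has size tending to zero and power tending to one, uniformly over $H_0$ and $H_1(\rho_N(q;C))$.
\item[(ii)] In class (a), suppose that $\Omega_x=\sum_tE[\Var(x_{it}\mid w_{it})]$ is nonsingular. There is a $c>0$ such that every sequence of tests $\varphi_N$ satisfies
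\[
\inf_{P\in H_1(\rho_N(r;c))}E_P\varphi_N\le\sup_{P\in H_0}E_P\varphi_N+o(1).
\]
This remains true if only violations linear in $x$ are admitted.
\end{itemize}
\end{theorem}

The blind spot of the RSS test can therefore be removed under our assumptions. In a short panel, however, no test detects all violations of size $N^{-\epsilon}$, for any $\epsilon>0$.

\subsection{Confidence sets and the role of the assumptions}

Pretesting cannot recover root-$N$ inference. In class (a), take any confidence set with asymptotic coverage $1-\alpha$ uniformly over $\cP(F)$. By Theorem \ref{lower}, under $P_0$ it contains both $0$ and $\beta_1$ with probability at least $1-2\alpha-o(1)$. Its diameter is then at least $2\rho_N(r;c)$, although $P_0$ satisfies (\ref{cmi}).

The lower bounds remain valid if any assumption is relaxed. The upper bounds need restrictions beyond the exogeneity condition of RSS. Without Assumption \ref{a2} and with $r\le d$, the loading can encode $X_ib$ for a minimizing $b$. An affine $m$ then offsets a small change of slope exactly.

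Nor can independence in Assumption \ref{a4} be weakened to $E[u_i\mid X_i,W_i,\lambda_i]=0$. To see this, let $y_i\sim\mathcal N(0,I_T)$ be independent of the covariates. Take $R>0$ and $|\beta|/R$ small, and put $\theta_t=x_{it}'\beta/R$. Given the observables, draw independent signs $\varsigma_t$ with means
\[
-\theta_t+R(1-\theta_t^2)\sqrt{\pi/2}\ \mathrm{sign}(y_{it}).
\]
Bayes' rule gives $E[y_i\mid X_i,W_i,\varsigma]=X_i\beta+R\varsigma$. Encode $\varsigma$ by $2^T$ values of $\lambda_i$, and let $m$ be $R$ times a polynomial map that returns $\varsigma$. Assumptions \ref{a1}--\ref{a3} hold, and every small $\beta$ generates the same data, whatever the value of $T$.

\section{Least favorable models}

The construction has two ingredients. The first is a family of nearly equal densities whose moments are those of shifted normal laws. Let $\varpi(dz)=dz/(\pi\sqrt{1-z^2})$ be the arcsine law on $[-1,1]$.

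\begin{lemma}\label{dens}
For every $\epsilon>0$ there are $A\ge1$ and $c>0$ with the following property. Let $k\ge1$ and $\tau^2=1/(2Ak)$. For $|\theta|\le c/k$ there are polynomials $\chi_\theta$ of degree at most $61Ak$, positive on $[-1,1]$ and continuous in $\theta$, such that:
\begin{itemize}
\item[(i)] $|\log(\chi_\theta/\chi_0)|\le\epsilon$ on $[-1,1]$;
\item[(ii)] $\chi_\theta\,d\varpi$ has the same moments of orders $0,\ldots,k$ as $\mathcal N(\theta,\tau^2)$.
\end{itemize}
\end{lemma}

The second ingredient lets $d$ latent variables imitate a larger number of independent ones.

\begin{lemma}\label{freq}
For integers $\bar q,K\ge1$ there are $\omega_1,\ldots,\omega_{\bar q}\in\mathbb Z^d$ with $|\omega_l|\le CK^{(\bar q-d)_+/d}$, where $C=C(\bar q,d)$, such that
\[
\int_{[0,1]^d}\prod_{l}p_l(\cos2\pi\omega_l'\lambda)\,d\lambda=\prod_l\int p_l\,d\varpi
\]
for all univariate polynomials $p_l$ of degree at most $K$.
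\end{lemma}

Apply the lemmas with $\epsilon=(\log\Gamma)/(2T)$, $\bar q=\lceil q\rceil$ and $K=\lceil62Ak\rceil$. Let $V$ be a $T\times j$ matrix with orthonormal columns, where $j\le\bar q$. For an amplitude $R>0$ and $\theta\in\R^j$, define
\[
m^V(\lambda)=RV(\cos2\pi\omega_l'\lambda)_{l\le j},\qquad
\pi_\theta(\lambda)=\prod_{l\le j}\chi_{\theta_l}(\cos2\pi\omega_l'\lambda).
\]
If $j=0$, set $m^V=0$ and $\pi_\theta=1$. By the two lemmas, $\pi_\theta$ is a probability density. Under it, $m^V(\lambda)$ has the same mixed moments up to order $k$ as $\mathcal N(RV\theta,R^2\tau^2VV')$.

Now choose a unit vector $b$ that attains the rank $r$, and write $X_ib=\bar x+V\xi_i$. Here $\bar x=EX_ib$, $V$ has $r$ orthonormal columns, and $\xi_i$ is bounded. For classes (b) and (c), split $V\xi_i=V_1\xi_{1i}+V_2\xi_{2i}$, where $V_1$ has $\lceil r/2\rceil$ columns. Put $\delta=c'R/k$ with $c'$ small. The two models are the following.

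\begin{center}
\begin{tabular}{llllll}
\hline
Class&Model&$\beta$&$m$&Density of $\lambda_i\mid X_i,W_i$&Law of $u_i$\\
\hline
(a)&$P_0$&$0$&$m^V$&$\pi_0$&$\mathcal N(0,I_T)$\\
&$P_1$&$\delta b$&$m^V-\delta\bar x$&$\pi_{-\delta\xi_i/R}$&$\mathcal N(0,I_T)$\\
(b), (c)&$P_0$&$0$&$m^{V_1}$&$\pi_{\delta\xi_{1i}/R}$&$\mathcal N(0,I_T+R^2\tau^2V_2V_2')$\\
&$P_1$&$\delta b$&$m^{V_2}-\delta\bar x$&$\pi_{-\delta\xi_{2i}/R}$&$\mathcal N(0,I_T+R^2\tau^2V_1V_1')$\\
\hline
\end{tabular}
\end{center}

The last two rows show why an unknown error covariance halves the rank. Each model has to imitate Gaussian variation in only half of the directions, because its errors supply the other half.

\section{Conclusion}

In a short panel with a generalized factor structure, smoothness is no substitute for conditional mean independence. With independent errors and overlap, the slope is identified and the restriction is testable. Both can be learned only more slowly than any power of $N$, even for analytic $m_0$. We have not closed the gap between $r/2$ and $(r+1)/2$ for non-Gaussian errors with odd $r>2d$. We also leave open the sharp rates for $s\le1$ and without overlap, and the exact detection boundary in classes (b) and (c).

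\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ahn, S.C., Lee, Y.H. and Schmidt, P. (2013). Panel data models with multiple time-varying individual effects. \emph{J. Econometrics} 174, 1--14.

Beyhum, J. and Mugnier, M. (2025). Inference after discretizing time-varying unobserved heterogeneity. arXiv:2412.07352.

Bombieri, E. and Pila, J. (1989). The number of integral points on arcs and ovals. \emph{Duke Math. J.} 59, 337--357.

Bos, L., De Marchi, S. and Vianello, M. (2017). Polynomial approximation on Lissajous curves in the $d$-cube. \emph{Appl. Numer. Math.} 116, 47--56.

Cai, T.T. and Low, M.G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.

Carroll, R.J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. \emph{J. Amer. Statist. Assoc.} 83, 1184--1186.

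Chen, K. and Freeman, H. (2026). Linear regression with common unobserved heterogeneity. arXiv:2610.25589.

Freeman, H. and Kristensen, D. (2026a). Inference on linear regressions with two-way unobserved heterogeneity. arXiv:2605.06491.

Freeman, H. and Kristensen, D. (2026b). Identification and estimation in panel data models with nonparametric two-way fixed effects. arXiv:2608.27155.

Freeman, H. and Weidner, M. (2023). Linear panel regressions with two-way unobserved heterogeneity. \emph{J. Econometrics} 237, 105498.

Freyberger, J. (2018). Non-parametric panel data models with interactive fixed effects. \emph{Rev. Econ. Stud.} 85, 1824--1851.

Genovese, C.R., Perone-Pacifico, M., Verdinelli, I. and Wasserman, L. (2012). Manifold estimation and singular deconvolution under Hausdorff loss. \emph{Ann. Statist.} 40, 941--963.

Gohberg, I.C. and Krein, M.G. (1970). \emph{Theory and Applications of Volterra Operators in Hilbert Space}. American Mathematical Society.

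Lindsay, B.G. (1989). Moment matrices: applications in mixtures. \emph{Ann. Statist.} 17, 722--740.

Rodriguez-Poo, J.M., Soberon, A. and Sperlich, S. (2025). Inference on panel data models with a generalized factor structure. arXiv:2506.10690.

Tan, Z. (2006). A distributional approach for causal inference using propensity scores. \emph{J. Amer. Statist. Assoc.} 101, 1619--1637.

Timan, A.F. (1963). \emph{Theory of Approximation of Functions of a Real Variable}. Pergamon.

Trefethen, L.N. (2017). Multivariate polynomial approximation in the hypercube. \emph{Proc. Amer. Math. Soc.} 145, 4837--4844.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 1981--2007.
\par}

\section*{Appendix A: Proofs of Results}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Let $\Pol_k$ denote the real polynomials of total degree at most $k\ge1$, and let $[p]$ be the sum of the absolute coefficients of $p$. Composition with a bounded affine map increases $[p]$ by a factor of at most $C^k$. Expansion in Legendre polynomials shows that, for a fixed cube $Q$,
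\begin{equation}\label{leg}
[p]^2\le C^k\int_Qp^2,\qquad p\in\Pol_k.
\end{equation}
We write $\exp_D(z)=\sum_{i\le D}z^i/i!$, and $e_l$ for the coordinate vectors.

We use three classical facts (Timan, 1963; Trefethen, 2017). A function in class (H) is uniformly within $Cn^{-s}$ of a member of $\Pol_n$. A function in class (A) is uniformly within $Ce^{-cn}$ of one. Finally, a univariate $p\in\Pol_k$ bounded by one on $[-1,1]$ satisfies Chebyshev's bound $|p(x)|\le(2|x|)^k$ for real $|x|\ge1$.

The next two lemmas concern a map $\psi:[0,1]^{\bar d}\to\R^{\bar r}$ with an expansion into polynomial maps,
\begin{equation}\label{dec}
\psi=\sum_{j\ge0}\psi_j,\qquad \deg\psi_j\le n2^j\ \ (j\ge0),\qquad \sup_\lambda|\psi_j(\lambda)|_1\le k\delta\,2^{-js}\ \ (j\ge1).
\end{equation}
Here $k,n\ge1$ are integers and $s>1$. The constants in these lemmas do not depend on $k$, $n$, $\delta$ or $\psi$.

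\begin{lemma}\label{approx}
Let (\ref{dec}) hold with $\delta=1$, and let $\vartheta,\epsilon>0$. There is a linear map $\mathcal A$ from $\Pol_k(\R^{\bar r})$ to the polynomials on $\R^{\bar d}$ of degree at most $Ckn$, with $C=C(s,\vartheta,\epsilon)$, such that
\[
|p(\psi(\lambda))-\mathcal Ap(\lambda)|\le\epsilon\sup_{a\in\R^{\bar r}}e^{-\vartheta|a|_1}|p(\psi(\lambda)+a)|
\]
for all $p\in\Pol_k$ and $\lambda\in[0,1]^{\bar d}$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{approx}:}
Fix $\eta\in(1/s,1)$. Put $\kappa_j=k2^{-js\eta}$ and $D_j=\lfloor C_1\kappa_j\rfloor$, where $C_1\ge2$ is chosen below. Define
\[
\mathcal Ap(\lambda)=\Big\{\prod_{j\ge1}\exp_{D_j}\big(\psi_j(\lambda)'\nabla\big)\,p\Big\}\big(\psi_0(\lambda)\big),
\]
where $\nabla$ acts on the argument of $p$. Only finitely many factors differ from the identity. The degree in $\lambda$ is at most $kn+\sum_jn2^jD_j\le Ckn$, because $s\eta>1$.

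Give $\Pol_k$ the norm $\|p\|_*=\sup_ae^{-\vartheta|a|_1}|p(a)|$, and let $U_zp=p(\cdot+z)$, so that $\|U_z\|_*\le e^{\vartheta|z|_1}$. Fix $\lambda$, and put $z_j=\psi_j(\lambda)$ and $\mathcal B_j=\exp_{D_j}(z_j'\nabla)U_{-z_j}$. These operators commute, and
\[
\mathcal Ap(\lambda)=\Big\{\Big(\prod_{j\ge1}\mathcal B_j\Big)U_{\psi(\lambda)}p\Big\}(0).
\]
It therefore suffices to show that $\sum_j\|\mathcal B_j-I\|_*\le\log(1+\epsilon)$.

Let $\|p\|_*\le1$, fix $a$, and consider the polynomial $f(\zeta)=e^{-\vartheta|a|_1}p(a+\zeta z_j)$. For real $\zeta$, put $x=2^{-js}|\zeta|$. Then $\log|f(\zeta)|\le\vartheta kx$. For $x\ge1$, Chebyshev's bound also gives $\log|f(\zeta)|\le\vartheta k+k\log(2x)$. Together these yield
\[
\log|f(\zeta)|\le Ckx^\eta=C\kappa_j|\zeta|^\eta,\qquad\zeta\in\R.
\]
Put $C_2=C/\cos(\pi\eta/2)$. On the upper half-plane, $f(\zeta)\exp\{-C_2\kappa_j(-\mathrm i\zeta)^\eta\}$ is holomorphic, vanishes at infinity, and has modulus at most one on the boundary. By the maximum principle and conjugation, $\log|f(\zeta)|\le C_2\kappa_j|\zeta|^\eta$ on all of $\mathbb C$.

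Apply Cauchy's estimate on the circle of radius
\[
\varrho=\{(D_j+1)/\kappa_j\}^{1/\eta}\ge(D_j+1)/\kappa_j\ge2.
\]
The absolute Taylor coefficients of $f$ of order above $D_j$ then sum to at most $2(e^{C_2}/\varrho)^{D_j+1}$. This bounds $\|U_{z_j}-\exp_{D_j}(z_j'\nabla)\|_*$. Also $\|U_{-z_j}\|_*\le e^{\vartheta\kappa_j}\le e^{\vartheta(D_j+1)}$. Hence
\[
\|\mathcal B_j-I\|_*\le2\Big(\frac{C_3\kappa_j}{D_j+1}\Big)^{D_j+1},\qquad C_3=e^{C_2+\vartheta}.
\]
Take $C_1\ge2C_3$. The right side equals $2C_3\kappa_j$ if $C_1\kappa_j<1$, and is at most $2(C_3/C_1)^{C_1\kappa_j}$ otherwise. Since $\kappa_j\ge2\kappa_{j+1}$, the sum over $j$ is at most $8C_3/C_1$. As $C_3$ does not depend on $C_1$, a large $C_1$ completes the proof. \hfill$\square$

\begin{lemma}\label{count}
Let $|\psi|\le C_0$, and let (\ref{dec}) hold with $0<\delta\le2$. Let $\nu$ be any probability measure on the image of $\psi$. Suppose that, for some $\Lambda\ge1$, all $p\in\Pol_k$ and all $l\le\bar r$,
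\begin{equation}\label{shift}
\int p(z\pm\delta e_l)^2\,d\nu(z)\le\Lambda\int p^2\,d\nu+\varepsilon(C_0k)^{2k}[p]^2.
\end{equation}
There are constants $C_4,C_5$, depending only on $\bar r,\bar d,s,\Lambda,C_0$, such that
\[
\varepsilon(C_4k/\delta)^{2k}\le1\quad\text{implies}\quad k^{\bar r}\le C_5(kn)^{\bar d}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{count}:}
\emph{Step 1: tails.} Let $I(p)=\int\int_{[0,1]^{\bar r}}p(z+\delta a)^2\,da\,d\nu(z)$. By (\ref{leg}), $[p]^2\le(C/\delta)^{2k}I(p)$. Apply (\ref{shift}) to $p(\cdot+\delta a)$ and integrate over $a$. For large $C_4$ this gives $I(U_{\pm\delta e_l}p)\le(\Lambda+1)I(p)$. By iteration,
\begin{equation}\label{iter}
I(U_{\delta j}p)\le(\Lambda+1)^{|j|_1}I(p),\qquad j\in\mathbb Z^{\bar r}.
\end{equation}
From here on we use only (\ref{dec}) and (\ref{iter}), so we rescale to $\delta=1$.

Define $\vartheta$ by $e^{2\vartheta}=2(\Lambda+1)$, and give $\Pol_k$ the Hilbert norm
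\[
\|p\|^2=\int\!\!\int_{\R^{\bar r}}p(z+a)^2e^{-2\vartheta|a|_1}\,da\,d\nu(z).
\]
By (\ref{iter}), the region $a\in j+[0,1]^{\bar r}$ contributes at most $C2^{-|j|_1}\|p\|^2$. There is thus a fixed cube $Q_0$ such that the region $a\notin Q_0$ contributes at most $\|p\|^2/4$.

\emph{Step 2: a large subspace with small gradients.} Integration by parts in $a$ gives $|\langle\partial_lp,p\rangle|\le\vartheta\|p\|^2$. The symmetric part of the operator $\partial_l$ on $\Pol_k$ therefore has norm at most $\vartheta$. Since $\partial_l$ is nilpotent, $\mathrm{tr}(\partial_l^2)=0$. Its symmetric and antisymmetric parts consequently have equal Frobenius norms, an identity familiar for Volterra operators (Gohberg and Krein, 1970).

The quadratic form $\sum_l\|\partial_lp\|^2$ thus has trace at most $2\bar r\vartheta^2\dim\Pol_k$. Hence there is a subspace $\mathcal W$, of dimension at least $\frac12\dim\Pol_k\ge ck^{\bar r}$, on which
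\[
\sum_l\|\partial_lp\|^2\le4\bar r\vartheta^2\|p\|^2.
\]

\emph{Step 3: local averages.} Divide $Q_0$ into cubes $Q$ of side $h$, and let $p_Q(z)=|Q|^{-1}\int_Qp(z+a)\,da$. Then $p_Q\in\Pol_k$. Poincar\'e's inequality gives
\[
\int_Qp(z+a)^2\,da\le|Q|\,p_Q(z)^2+h^2\int_Q|\nabla p(z+a)|^2\,da.
\]
The weight $e^{-2\vartheta|a|_1}$ is at most one, and is bounded below on $Q_0$. For $p\in\mathcal W$, the gradient terms, summed over $Q$ and integrated against $\nu$, are therefore at most $Ch^2\|p\|^2$. Fix $h$ with $Ch^2\le1/4$. Together with Step 1, this yields
\begin{equation}\label{avg}
\|p\|^2\le2\sum_Q|Q|\int p_Q^2\,d\nu,\qquad p\in\mathcal W.
\end{equation}

\emph{Step 4: counting.} By Jensen's inequality, for every $z$,
\[
\sup_ae^{-2\vartheta|a|_1}p_Q(z+a)^2\le C\int p(z+a)^2e^{-2\vartheta|a|_1}\,da.
\]
Take $\mathcal A$ from Lemma \ref{approx}. If $\mathcal Ap_Q=0$, then $\int p_Q^2\,d\nu\le C\epsilon^2\|p\|^2$. If this holds for all $Q$ and $p\in\mathcal W$, then (\ref{avg}) forces $p=0$ once $\epsilon$ is a small constant. So $p\mapsto(\mathcal Ap_Q)_Q$ is injective on $\mathcal W$. The number of cubes is a constant, and hence $\dim\mathcal W\le C(kn)^{\bar d}$. \hfill$\square$

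\bigskip
\noindent\textbf{Proof of Theorem \ref{upper}:}
The cubes $S$ are disjoint, so
\[
E\|\widehat M-M(P)\|_{\ell^2}^2\le N^{-1}Ee^{|y_i|_1/T}\le C/N.
\]
With probability at least $1-CN^{-1/2}$, we thus have $\|M(\widehat P)-M(P)\|_{\ell^2}\le N^{-1/4}$. It suffices to bound $\delta=|\beta-\tilde\beta|$ for any $P\in\cP(F)$ and $\tilde P\in\cP$ whose arrays are this close. Assume $\delta>0$, and put $b=(\beta-\tilde\beta)/\delta$ and $\varepsilon=1/J$.

\emph{Step 1: choice of regressor paths.} By compactness, the $r$th largest eigenvalue of $\Var(X_ib)$ is at least some $c_0>0$, uniformly in unit vectors $b$. The mean squared distance from $X_ib$ to any affine subspace of dimension below $r$ is then at least $c_0$.

Call $S$ heavy if $P(X_i\in S)\ge c_1N^{-1/8}$. The other cubes have total probability at most $c_1$, and $X_i$ is bounded. For small $c_1$, we can therefore pick $X^0,\ldots,X^r$ successively in heavy cubes $S_0,\ldots,S_r$, so that each $X^lb$ with $l\ge1$ has squared distance at least $c_0/2$ from the affine hull of its predecessors. Consequently there is a linear map $\Pi:\R^T\to\R^r$ with $\|\Pi\|\le C$ and $\Pi(X^l-X^0)b=e_l$.

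Put $z_l=\delta\Pi X^lb$, so that $z_l-z_0=\delta e_l$. Under $P$, let $\gamma$ be the law of $\Pi u_i$, let $\mu$ be the law of $\Pi m(\lambda_i)$, and let $\mu_l$ be the latter law given $X_i\in S_l$. Tildes denote the same objects under $\tilde P$. Assumption \ref{a2} gives $\Gamma^{-1}\mu\le\mu_l\le\Gamma\mu$, and likewise with tildes.

\emph{Step 2: an approximate convolution identity.} Write $\nu\approx\nu'$ if the moment generating functions of two measures differ by at most $C\varepsilon$ on a complex polydisc of fixed radius about zero. Cauchy's estimate then gives
\begin{equation}\label{mom}
\Big|\int p^2\,d\nu-\int p^2\,d\nu'\Big|\le\varepsilon(Ck)^{2k}[p]^2,\qquad p\in\Pol_k,\ k\ge1.
\end{equation}
All probability laws used below have a uniformly bounded exponential moment. Their generating functions are thus within $1/2$ of one on a small fixed polydisc. The relation $\approx$ is therefore preserved by convolving with such a law or cancelling it, and also by bounded shifts and bounded linear maps.

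For $|\zeta|_\infty\le1/(4T)$, the Cauchy--Schwarz inequality shows that $E[1\{X_i\in S\}e^{\zeta'y_i}]$ differs by at most $CN^{-1/4}$ between $P$ and $\tilde P$. Taking $\zeta=0$ compares the probabilities of $S$. On a heavy cube, the conditional generating functions thus differ by $O(N^{-1/8})=O(\varepsilon)$. Replacing $X_i$ by $X^l$ within $S_l$ costs another $O(\varepsilon)$. Writing $\nu^{+z}$ for $\nu$ shifted by $z$, we obtain
\begin{equation}\label{conv}
\mu_l^{+z_l}*\gamma\approx\tilde\mu_l*\tilde\gamma,\qquad l=0,\ldots,r.
\end{equation}

\emph{Step 3: removal of the errors.} In class (c), convolve (\ref{conv}) for $l$ with the reversed relation for $0$, and cancel $\gamma*\tilde\gamma$. This gives
\[
(\mu_l*\tilde\mu_0)^{+\delta e_l}\approx\mu_0*\tilde\mu_l.
\]
Both $\mu_l*\tilde\mu_0$ and $\mu_0*\tilde\mu_l$ are within a factor $\Gamma^2$ of $\nu=\mu*\tilde\mu$. By (\ref{mom}), condition (\ref{shift}) holds for all $k$ with $\Lambda=\Gamma^4$. Here $\psi(\lambda,\tilde\lambda)=\Pi m(\lambda)+\Pi\tilde m(\tilde\lambda)$ and $(\bar r,\bar d)=(r,2d)$.

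In classes (a) and (b), the difference of the covariance matrices of $\gamma$ and $\tilde\gamma$ is semidefinite on a subspace of dimension $q$. In class (a) this is all of $\R^r$. In class (b), at least $\lceil r/2\rceil$ eigenvalues are nonnegative or at least that many are nonpositive. Let the orthonormal rows of a $q\times r$ matrix $O$ span this subspace. By the Cauchy--Binet formula, some $q$ columns of $O$ form a matrix $O_1$ with $|\det O_1|\ge\binom rq^{-1/2}$. Relabel so that these are the first $q$ columns, replace $\Pi$ by $O_1^{-1}O\Pi$, and keep only $l\le q$.

We still have (\ref{conv}) and $z_l-z_0=\delta e_l$, now in $\R^q$. Moreover, one of $\gamma,\tilde\gamma$ is the convolution of the other with a Gaussian law $\phi$, possibly degenerate. Suppose that $\gamma=\tilde\gamma*\phi$. Cancelling $\tilde\gamma$ gives $\tilde\mu_l\approx(\mu_l*\phi)^{+z_l}$. For $\nu=\tilde\mu$ and $0\le j,l\le q$,
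\[
\nu^{+(z_l-z_j)}\le\Gamma\tilde\mu_j^{+(z_l-z_j)}\approx\Gamma(\mu_j*\phi)^{+z_l}\le\Gamma^3(\mu_l*\phi)^{+z_l}\approx\Gamma^3\tilde\mu_l\le\Gamma^4\nu.
\]
So (\ref{shift}) holds for all $k$, with $\Lambda=\Gamma^4$, $\psi=\Pi\tilde m$ and $(\bar r,\bar d)=(q,d)$. If instead $\tilde\gamma=\gamma*\phi$, exchange the two models and replace $z_l$ by $-z_l$. In all three classes, $\bar r/\bar d=q/d$.

\emph{Step 4: the rates.} Enlarge $C_0$ so that $C_0\ge1$ and $|\psi|\le C_0$. Note that $\log(1/\varepsilon)\ge c\log N$.

If $q\le d$, apply (\ref{shift}) to $p(z)=(e_1'z+2C_0)^k$. Since $\int p^2\,d\nu\ge1$,
\[
\{1+\delta/(3C_0)\}^{2k}\le\Lambda+\varepsilon(Ck)^{2k}.
\]
For $k=\lfloor ck_N\rfloor$ with $c$ small, the right side is at most $\Lambda+1$. Hence $\delta\le C/k_N$.

Next let $q>d$ under (H), and again take $k=\lfloor ck_N\rfloor$. We may assume $\delta\ge k^{-1-s(q-d)/d}$. Then $\varepsilon(C_4k/\delta)^{2k}\le1$ for small $c$. Successive differences of approximating polynomials of degrees $n,2n,4n,\ldots$ give (\ref{dec}) with $n=\lceil\{C/(k\delta)\}^{1/s}\rceil$. Lemma \ref{count} shows that $n\ge ck^{(q-d)/d}$, which tends to infinity. Hence $\delta\le Ck^{-1-s(q-d)/d}$.

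Finally let $q>d$ under (A), and put $\ell=\log(3/\delta)\ge\log(3/2)$. The same differences give (\ref{dec}) for every $k$, with $s=2$ and $n=\lceil C\ell\rceil$. Choose $k=\lceil C'\ell^{d/(q-d)}\rceil$, with $C'$ so large that $k^{\bar r}>C_5(kn)^{\bar d}$. Lemma \ref{count} then forces
\[
\log(1/\varepsilon)<2k\log(C_4k/\delta)\le C\ell^{q/(q-d)}.
\]
Hence $\ell\ge c(\log N)^{1-d/q}$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Lemma \ref{dens}:}
Let $A\ge4$ be an integer, $H=Ak$ and $|\theta|\le1/10$. The constants $C$ in this proof are absolute. The $\mathcal N(\theta,\tau^2)$ density is $\phi_\theta(z)=\sqrt{H/\pi}\,e^{-H(z-\theta)^2}$. Put
\[
G_\theta(z)=\sqrt{H/\pi}\,\exp_{20H}\{-H(z-\theta)^2\}.
\]
By Taylor's theorem, $|G_\theta/\phi_\theta-1|\le e^{2H}(e/10)^{20H}\le e^{-H}$ on $[-1,1]$.

Let $\Psi$ be the Taylor polynomial of degree $20H$ of $\pi\sqrt{1-z^2}$ at zero. The nonconstant even coefficients of that series are negative and sum to $-\pi$. On $[-1,1]$, therefore,
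\[
0<\Psi\le\pi,\qquad 0\le\Psi(z)-\pi\sqrt{1-z^2}\le\pi|z|^{20H}.
\]
For $0\le j\le k$, the $j$th moments of $\Psi G_\theta\,d\varpi$ and $\phi_\theta\,dz$ differ by at most
\[
\pi e^{-H}\sup\phi_\theta+\pi\sup_{|z|\le1}|z|^{20H}\phi_\theta(z)+\int_{|z|>1}|z|^k\phi_\theta(z)\,dz\le C\sqrt H e^{-H/2}.
\]
For the second term, distinguish $|z|\le0.9$ from $|z|>0.9$. For the third, use $|z|^k\le e^{Hz^2/4}$ and $(z-\theta)^2\ge0.81z^2$.

On $|z|\le2/5$ we have $\Psi G_\theta\,d\varpi\ge C^{-1}\sqrt He^{-H/4}\,dz$. By (\ref{leg}), the Gram matrix of $1,z,\ldots,z^k$ under $\Psi G_\theta\,d\varpi$ has smallest eigenvalue at least $C^{-k}\sqrt He^{-H/4}$. Solving the linear moment equations gives a unique $p_\theta\in\Pol_k$ such that
\[
\chi_\theta=(1+p_\theta)\Psi G_\theta
\]
satisfies (ii). This solution is continuous in $\theta$, and $[p_\theta]\le(Ce^{-A/4})^k$. The degree of $\chi_\theta$ is at most $k+60H$. Finally, $|\log(\phi_\theta/\phi_0)|\le3H|\theta|$ on $[-1,1]$. Positivity and (i) follow by taking $A$ large and then $c$ small. \hfill$\square$

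\bigskip
\noindent\textbf{Proof of Lemma \ref{freq}:}
Each $p_l(\cos t)$ is a trigonometric polynomial of degree at most $K$, with constant term $\int p_l\,d\varpi$. It therefore suffices that $\sum_la_l\omega_l\ne0$ for all integer vectors with $0<|a|_\infty\le K$. If $\bar q\le d$, take coordinate vectors.

If $\bar q>d$, let $B$ be the least positive integer with $B^d>K$. Let $\omega_l$ list the $d$ partial derivatives of order $d-1$ of $x^{l-1}y^{\bar q-l}$ at $(x,y)=(B,1)$. These are integers of size at most $CB^{\bar q-d}\le CK^{(\bar q-d)/d}$.

Suppose that $\sum_la_l\omega_l=0$ for a nonzero integer vector $a$. All derivatives of order $d-1$ of the form $\sum_la_lx^{l-1}y^{\bar q-l}$ then vanish at $(B,1)$. By Euler's identity, so do all derivatives of lower order. Hence $(x-B)^d$ divides $\sum_la_lx^{l-1}$ in $\mathbb Z[x]$. The lowest nonzero coefficient is then a multiple of $B^d$, so $|a|_\infty>K$. \hfill$\square$

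\bigskip
\noindent\textbf{Proof of Theorem \ref{lower}:}
Use the models of Section 4, and put $R_1=2\sqrt TR$. Choose $k$ and $R$ as follows, with $c$ small and $C$ large:
\[
\begin{array}{lll}
k=\lceil3k_N\rceil,&R=c&\text{if }\bar q\le d,\\[2pt]
k=\lceil3k_N\rceil,&R=ck^{-s(\bar q-d)/d}&\text{if }\bar q>d\text{ and (H) holds},\\[2pt]
k=\lceil(2\log N)^{d/\bar q}\rceil,&R=c\exp(-Ck^{(\bar q-d)/d})&\text{if }\bar q>d\text{ and (A) holds}.
\end{array}
\]
We may arrange that $R_1\le1$ in all cases, and that $R_1\le\exp(-k^{(\bar q-d)/d})$ in the third.

We first check the assumptions. The function $\cos2\pi\omega'\lambda$ has H\"older norm at most $C(1+|\omega|)^s$. On the complex neighborhood in (A), it is bounded by $e^{C|\omega|}$. Assumption \ref{a3} thus follows from Lemma \ref{freq}. For small $c'$, all shifts $\delta\xi_i/R$ lie in the range allowed by Lemma \ref{dens}. Each conditional density of $\lambda_i$, and hence also the marginal density, is within a factor $\Gamma^{1/2}$ of $\pi_0$. This gives Assumption \ref{a2}. Assumptions \ref{a1} and \ref{a4} hold by construction.

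We next bound the distance between the models. For any $V$ with at most $\bar q$ orthonormal columns and $\lambda\sim\pi_\theta$, let
\[
Y=m^V(\lambda)-RV\theta,\qquad Y^*\sim\mathcal N(0,R^2\tau^2VV').
\]
Their mixed moments agree up to order $k$, and $|Y|\le R_1$. A standard normal vector in at most $T$ dimensions has $2j$th absolute moment at most $(2T)^jj!$. Hence $(E|Y^*|^j)^2\le j!\{R_1^2/(4k)\}^j$.

Let $\phi$ be the $\mathcal N(0,I_T)$ density. Let $p$ and $p^*$ be the densities of $Y$ and $Y^*$ after adding independent $\mathcal N(0,I_T)$ noise. We have $\int\phi(y-a)\phi(y-\tilde a)/\phi(y)\,dy=e^{a'\tilde a}$. Expanding this exponential gives
\begin{align*}
\Big(\int|p-p^*|\Big)^2&\le\int\frac{(p-p^*)^2}{\phi}=\sum_{j>k}\frac{|EY^{\otimes j}-E(Y^*)^{\otimes j}|^2}{j!}\\
&\le2\sum_{j>k}R_1^{2j}\Big\{\frac1{j!}+(4k)^{-j}\Big\}\le\frac{4R_1^{2k}}{k!}.
\end{align*}
Shifts and further independent noise do not increase total variation. Under both $P_0$ and $P_1$, the law of $y_i$ given $(X_i,W_i)$ is therefore within $R_1^k/\sqrt{k!}$ of the same normal law. This law has variance $I_T+R^2\tau^2VV'$, where $V$ is now the full matrix with $r$ columns. Its mean is $0$ in class (a), and $\delta V_1\xi_{1i}$ in classes (b) and (c).

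The two sample laws are thus within $2NR_1^k/\sqrt{k!}$ of each other. This tends to zero: in the first two cases $\log k!\sim3\log N$, and in the third $R_1^k\le N^{-2}$. In each case, $|\beta_1|=c'R/k\ge2\rho_N(\bar q;c)$ for a suitable $c$. No estimate is at distance less than $|\beta_1|/2$ from both slopes, which proves (i).

For (ii), the matching of first moments gives $Em(\lambda_i)=0$ under $P_0$. Under $P_1$ it gives
\[
E[m(\lambda_i)\mid X_i,W_i]=-\delta V\xi_i-\delta\bar x=-X_i\beta_1.
\]
The remaining claims in (ii) hold by construction. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{test}:}
For an $N\times T$ array, write $\|a\|_N^2=N^{-1}\sum_t|a_t|^2$, and let $A$ and $B$ act period by period. Put $v_{it}=v_t(x_{it},w_{it})$. Then
\[
\widehat e_{it}=v_{it}+\epsilon_{it}+x_{it}'(\beta-\widehat\beta).
\]
Given the covariates of period $t$, the $\epsilon_{it}$ are independent over $i$, with mean zero and bounded variance. The matrix $A_t-B_t$ is an orthogonal projection of rank at most $\sqrt N$, so $E\|(A-B)\epsilon\|_N^2\le CN^{-1/2}$. The Lipschitz condition gives $\|(I-A)v\|_N\le C/J_1$. Uniformly over both hypotheses,
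\[
\big|\widehat\Delta-\|(I-B)v\|_N\big|\le C|\widehat\beta-\beta|+C/J_1+O_p(N^{-1/4}).
\]
Under $H_0$, we have $\|(I-B)v\|_N\le C/J_1$.

Under $H_1$, let $v^\circ_{it}$ be $v_{it}$ minus its population mean in period $t$ given the cube that contains $w_{it}$. Then $(I-B)v=(I-B)v^\circ$ and $E\|Bv^\circ\|_N^2\le CN^{-1/2}$. Moreover, $\|v^\circ\|_N^2$ is an average of bounded i.i.d.\ variables with mean at least $\Delta^2$. Hence
\[
\|(I-B)v\|_N\ge\Delta-O_p(N^{-1/4}).
\]
Every negative power of $N$ is negligible relative to (\ref{rate}), so (i) follows from Theorem \ref{upper}.

For (ii), take the models of Theorem \ref{lower}(ii). The model $P_0$ belongs to $H_0$, with $g_t=0$. Under $P_1$, $v_t(x,w)=-x'\beta_1$, which is linear and is $L$-Lipschitz for large $N$. Also $\Delta^2=\beta_1'\Omega_x\beta_1$, so $P_1\in H_1(\rho_N(r;c))$ for small $c$. The total variation distance between the sample laws tends to zero, and therefore $E_{P_1}\varphi_N\le E_{P_0}\varphi_N+o(1)$. \hfill$\square$

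\end{document}
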